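# Almost Linear-Time Classical Simulation of Constant-Depth Quantum Circuits with a Small Nucleus

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) for correlation clustering continues only from the nucleus of each measured distribution, and its runtime grows with the size of these nuclei. We show that, at constant circuit depth, a small nucleus makes classical simulation almost as cheap as running the circuit. Consider $n$ qubits and a constant number of layers of one- and two-qubit gates with arbitrary connectivity. If some outcome has probability at least $\theta$, we sample the output classically within total variation distance $\varepsilon$ in time $O(n\,(n/\theta\varepsilon)^\delta)$, for every fixed $\delta>0$. For inverse-polynomial $\theta$ and $\varepsilon$, this improves the $n^{O(\log n)}$ bound of Bravyi, Gosset and Liu to $O(n^{1+\delta})$. We obtain the same improvement for estimating output probabilities of any constant-depth circuit to inverse-polynomial additive error. The proof is a reduction to counting the solutions of 3-CNF formulas of logarithmic size. Exhaustive counting gives polynomial time. The almost linear bounds use the subexponential counting algorithms announced in 2026, which we show to be necessary in the case of output probabilities. Consequently, at fixed ansatz depth on graphs of bounded degree, SQAOA with nuclei of polynomial size admits no polynomial quantum speedup.

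## 1. Introduction

Circuits of constant depth are a basic model for near-term quantum computers. Simulating them exactly is hard (Terhal & DiVincenzo, 2004). However, an algorithm sees only a limited number of measurements, or shots, and is often interested only in the most probable outcomes. Whether the device is needed for this is a different question.

Naumann et al. (2025) build this interest into their algorithm. Their Sub-Problem Quantum Alternating Operator Ansatz (SQAOA) extends the ansatz of Farhi et al. (2014) and Hadfield et al. (2019) and solves correlation clustering by splitting off one cluster at a time. After each step, it keeps only the nucleus (Holtzman et al., 2020), a smallest set of outcomes with total probability at least $t$. Every element of the nucleus starts a new sub-problem. They identify this branching as a potential bottleneck and report that the nuclei stay small in their experiments for low thresholds.

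A nucleus with $K$ elements contains an outcome of probability at least $t/K$. Circuits that have an outcome of inverse-polynomial probability are called peaked, and are also studied as candidates for verifiable quantum advantage (Aaronson & Zhang, 2024). The best simulation of peaked constant-depth circuits with arbitrary connectivity known to us takes time $n^{O(\log n)}$ (Bravyi et al., 2024). This leaves room for a superpolynomial advantage in the very regime in which nucleus sampling is affordable.

In this article, we close this gap. For every fixed depth, every fixed $\delta>0$ and inverse-polynomial accuracy, we show that:

- Peaked circuits can be sampled classically in time $O(n^{1+\delta})$.
- Output probabilities of all circuits, and absolute values of expectations of product observables of norm at most one, can be estimated to additive error in time $O(n^{1+\delta})$.
- An outcome of probability at least $\theta^{1+\gamma}/2$ can be found in time $O(n^{1+\delta})$, for any fixed $\gamma>0$, if one of probability at least $\theta=n^{-O(1)}$ exists.
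- On graphs of bounded degree, polynomially many shots of SQAOA can be simulated in time $O(n^{1+\delta})$ each, until a circuit is reached whose shots are all distinct. At such a circuit, the observed frequencies give nucleus sampling nothing to select by.

These bounds use one external result, a subexponential algorithm for #3-SAT (Proposition 5.2). Without it, our proofs give all four statements with polynomial time in place of $O(n^{1+\delta})$.

## 2. Related Work

The closest work is by Bravyi et al. (2024). They show that the output of a peaked shallow circuit is concentrated on a Hamming ball of logarithmic radius and compute within the span of this ball, which has dimension $n^{O(\log n)}$. For nearest-neighbor gates, they obtain polynomial time on two-dimensional grids and time $n^{O(\log\log n)}$ on grids of higher dimension. We use their observation that a peak bounds the expected number of flipped bits, as well as their reduction from expectation values to output probabilities. Earlier, Coble & Coudron (2021) and Dontha et al. (2022) estimate output probabilities on grids in quasi-polynomial time. Schwarz & Van den Nest (2013) simulate a different family of circuits, which includes ansatz depth one on all graphs, when the output is approximately sparse. Kremer & Dupuis (2026) simulate a specific heuristic construction of peaked circuits.

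Bravyi et al. (2021) estimate expectations of product observables on two-dimensional grids. For arbitrary connectivity, they also treat observables whose factors are all close to the identity, and Mann & Minko (2024) do so by cluster expansions. Our Lemma 5.4 is an instance of this method, which goes back to Kotecký & Preiss (1986) and Dobrushin (1996) and is made algorithmic by Barvinok (2016), Patel & Regts (2017) and Helmuth et al. (2020). It requires every qubit to be almost deterministic, which fails in a peaked circuit. Our contribution is an expansion that confines the effect of the exceptional qubits to few counting problems of size linear in $\log(n/\theta\varepsilon)$, with an error bound strong enough for sampling.

Recent preprints refute the exponential time hypothesis (OpenAI, 2026; Anthropic, 2026), including its counting version (Ring CSPs, 2026); see also Hajiaghayi & Mittal (2026). Applied to a whole shallow circuit, such algorithms give time $2^{o(n)}$. Our reduction replaces $n$ in this exponent by $\log(n/\theta\varepsilon)$. Without a peak, sampling with multiplicative error is hard already for ansatz depth one and degree three (Āboliņš & Ambainis, 2026).

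## 3. Preliminaries

We first fix the circuit model and state the independence property on which our arguments rest. We then recall nucleus sampling and SQAOA.

**Shallow Circuits.** A circuit $W$ of depth $d\ge1$ on a set $V$ of $n$ qubits consists of $d$ layers of disjoint one- and two-qubit gates, applied to $|\mathbf 0\rangle$. We assume that $b$ bits of any gate entry can be computed in time polynomial in $b+\log n$. The depth is fixed throughout, and implicit constants may depend on it.

Measuring all qubits gives a random string $X\in\{0,1\}^V$. The output distribution $P$ is the distribution of $X_Q$ for a given set $Q\subseteq V$. For $S\subseteq V$, we write $X_S=0$ or $X_S=1$ if all bits in $S$ have this value, and set

$$\mu_v=\Pr[X_v=1],\qquad \mu(S)=\sum_{v\in S}\mu_v,\qquad Z(S)=\Pr[X_S=0].$$

Output bits can be negated without increasing the depth. We refer to this as relabeling.

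**Dependency Graph.** The light cone of an output qubit contains at most $2^d$ input qubits, and each input qubit lies in at most $2^d$ light cones. We call two distinct qubits adjacent if their light cones intersect. Connectedness and distances refer to this graph, and connected sets are non-empty. By $N[S]$, we denote $S$ together with its neighbors. With $D=4^d$, we have $|N[S]|\le D|S|$, and the graph is $D$-colorable. Since the input is a product state,

$$N[S]\cap T=\emptyset\quad\Longrightarrow\quad X_S\text{ and }X_T\text{ are independent.}\tag{1}$$

The distribution of $X_S$ depends only on the gates in the light cone of $S$. It can thus be computed with $2^{O(|S|)}$ arithmetic operations. At most $D^{2s}$ connected sets of size $s$ contain a given qubit, as each is traced by a walk with fewer than $2s$ steps. They can be listed with $2^{O(s)}$ operations.

**Nucleus Sampling and SQAOA.** A $t$-nucleus of a distribution is a smallest set of outcomes of total probability at least $t$. Consider a graph with edge costs $c_{uv}\in\{+1,-1\}$, and let $(V',E')$ be the subgraph induced by the nodes not yet clustered. SQAOA of ansatz depth $p$ prepares

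$$\prod_{j=1}^{p}\Big(e^{-i\beta_j\sum_{u\in V'}\sigma^x_u}\;e^{-i\gamma_{1,j}\sum_{uv\in E'}c_{uv}\sigma^z_u\sigma^z_v}\;e^{-i\gamma_{2,j}\sum_{u\in V'}w_u\sigma^z_u}\Big)|+\rangle^{\otimes V'},\tag{2}$$

where $\sigma^x,\sigma^z$ are Pauli matrices and the $w_u$ are node weights. It takes $M$ shots and computes a $t$-nucleus of the observed frequencies. For each string in this nucleus, the nodes labeled $0$ form a cluster, and the procedure is repeated on the others. If the graph has maximum degree $\Delta$, greedy edge coloring turns (2) into a circuit of depth at most $1+p(2\Delta+2)$.

## 4. Heavy-Light Decomposition

In this section, we describe our algorithms, which we analyze in Section 5. The central task is to approximate

$$q=\Pr[X_F=1,\ X_{U\setminus F}=0]\qquad\text{for }F\subseteq U\subseteq V,\tag{3}$$

under the assumptions

$$\ell\ge\max\{1,\log_2n\},\qquad |F|\le c\ell,\qquad \mu(U\setminus F)\le c\ell,\tag{4}$$

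where $\ell$ is an integer and $c\ge1$ is a constant. The construction uses constants $\delta,\mu_0\in(0,1)$ and $r\in\mathbb N$ that we fix later.

**Heavy and Light Qubits.** Let $H\subseteq U$ contain $N[F]\cap U$ and every $v\in U$ with $\mu_v>\mu_0$. To allow for rounding, $H$ may also contain qubits with $\mu_v\ge\mu_0/2$. We call the qubits in $H$ heavy and those in $L=U\setminus H$ light. By (4),

$$|H|\le(D+2/\mu_0)\,c\ell.\tag{5}$$

Let $\mathcal E$ be the event that $X_F=1$ and $X_{H\setminus F}=0$. Inclusion-exclusion gives

$$q=\sum_{T\subseteq L}(-1)^{|T|}\Pr[\mathcal E,X_T=1].$$

We call $T\subseteq L$ *attached* if each of its connected components meets $N[H]$. Every subset of $L$ is, in exactly one way, the union of an attached set $T$ and a subset of $L\setminus N[H\cup T]$. Summing over the second part and using (1), we obtain

$$q=\sum_{T\text{ attached}}(-1)^{|T|}\Pr[\mathcal E,X_T=1]\;Z(L\setminus N[H\cup T]).\tag{6}$$

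**Removing the Light Qubits.** For $S\subseteq L$, let $\varphi_S=\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}\ln Z(Y)$. Lemma 5.4 shows that, for small $\mu_0$, these numbers are well-defined, decay exponentially with $|S|$ and satisfy

$$\ln Z(Y)=\sum_{S\subseteq Y\text{ connected}}\varphi_S\qquad\text{for all }Y\subseteq L.\tag{7}$$

The sum (6) still involves qubits far from $H$. We separate these from the nearby ones. Let $J$ be the set of qubits at distance at most $r+1$ from $H$. A connected subset of $L$ that meets $J$ is *short* if it has at most $r$ elements, and *long* otherwise.

Write an attached set as $T=A\cup B$, where $A$ collects its short components and $B$ its long ones. Then $N[A]\subseteq J$. For fixed $B$, the possible sets $A$ form the family $\mathcal A_B$ of attached sets that have only short components and avoid $N[B]$. Let

$$L_B=L\setminus N[H\cup B],\qquad \Phi_B(A)=\prod_{\substack{S\subseteq L_B\text{ short}\\ S\cap N[A]\ne\emptyset}}e^{-\varphi_S}.$$

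By (7), the last factor in (6) equals

$$Z(L_B\setminus N[A])=Z(L_B)\,\Phi_B(A)\prod_{\substack{S\subseteq L_B\text{ long}\\ S\cap N[A]\ne\emptyset}}\big(1+(e^{-\varphi_S}-1)\big).\tag{8}$$

A *pattern* is a pair $(B,\mathcal S)$ of an attached set $B$ with only long components and a family $\mathcal S$ of long subsets of $L_B$. Both may be empty. Its *size* is $|B|+\sum_{S\in\mathcal S}|S|$. Multiplying out (8) and inserting the result into (6) gives the exact identity

$$q=\sum_{(B,\mathcal S)}(-1)^{|B|}\,Z(L_B)\,I(B,\mathcal S)\prod_{S\in\mathcal S}(e^{-\varphi_S}-1),\tag{9}$$

where

$$I(B,\mathcal S)=\sum_{\substack{A\in\mathcal A_B\\ N[A]\text{ meets every }S\in\mathcal S}}(-1)^{|A|}\,\Phi_B(A)\,\Pr[\mathcal E,X_{A\cup B}=1].\tag{10}$$

We will see that only patterns of size at most $\delta\ell$ matter, that there are few of them, and that each corresponding sum (10) is a counting problem of size $O(\ell)$. This leads to Algorithm 1.

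**Algorithm 1** Approximation of $q$

1. Compute the marginals $\mu_v$ and the sets $H$, $L$ and $J$.
2. List all patterns $(B,\mathcal S)$ of size at most $\delta\ell$.
3. For each of them, approximate $Z(L_B)$ by restricting (7) to $|S|\le\delta\ell$.
4. For each of them, compute $I(B,\mathcal S)$ by queries to #3-SAT.
5. Return the sum of the corresponding terms of (9), clipped to $[0,1]$.

**Sampling.** Let $Q_0\subseteq Q$. To sample $X_Q$ conditioned on $X_{Q_0}=0$, we jump from one non-zero bit to the next. Number the qubits of $Q\setminus Q_0$ by $1,\dots,n'$. For $F\subseteq\{1,\dots,j\}$, let $q(F,j)$ be the probability (3) for $U=Q_0\cup\{1,\dots,j\}$. It is non-increasing in $j$.

**Algorithm 2** Sampling

1. Set $F=\emptyset$ and $j=0$.
2. Draw $\alpha$ uniformly from $[0,1)$.
3. If $q(F,n')>\alpha\,q(F,j)$, return the string whose non-zero bits are $F$.
4. Find by binary search the least $j'>j$ with $q(F,j')\le\alpha\,q(F,j)$.
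5. Add $j'$ to $F$, set $j=j'$ and go to Step 2.

Typical outcomes of a peaked circuit can have probability $n^{-\Theta(\log n)}$. A uniform inverse-polynomial error in $q(F,j)$ is therefore too coarse. We show that the error of Algorithm 1 scales with $\Pr[X_F=1]$, which suffices.

## 5. Evaluation

In this section, we first prove the guarantees for Algorithms 1 and 2. We then apply them to SQAOA.

**Theoretical Analysis.** The proofs of Lemmata 5.3 to 5.5 are given in Appendix A.

**Definition 5.1.** A task with parameter $\ell$ is *$\ell$-reducible* if, for every fixed $\delta>0$, it can be solved in time $O(n2^{\delta\ell})$ with $O(2^{\delta\ell})$ queries for the number of satisfying assignments of 3-CNF formulas with $O(\ell)$ variables and clauses. The implicit constants may depend on $\delta$.

**Proposition 5.2.** *(OpenAI, 2026; Anthropic, 2026; Ring CSPs, 2026) For every $\delta>0$, the number of satisfying assignments of a 3-CNF formula with at most $m$ variables and clauses can be computed in time $O(2^{\delta m})$.*

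By exhaustive counting, an $\ell$-reducible task can be solved in time $n2^{O(\ell)}$. By Proposition 5.2, it can be solved in time $O(n2^{\delta\ell})$ for every $\delta>0$: we first fix the reduction, and with it the size of the formulas, and then choose the exponent of the counting algorithm. A bounded-error counting algorithm suffices, since $O(\ell)$ repetitions make all answers correct with probability at least $1-2^{-\ell}$.

**Lemma 5.3.** *For every non-empty $S\subseteq V$ and every $x\in\{0,1\}^S$:*

*(a) $\Pr[X_S=x]\le\exp\big(-\frac1D\sum_{v\in S}\Pr[X_v\ne x_v]\big)$;*

*(b) $\Pr[X_S=1]\le(\max_{v\in S}\mu_v)^{|S|/D}$;*

*(c) $\sum_{A\subseteq S}\Pr[X_A=1]=\mathbb E\,2^{\sum_{v\in S}X_v}\le\exp(2^D\mu(S))$.*

**Lemma 5.4.** *For every $\eta\in(0,1)$, there is a $\mu_0\in(0,\eta^D]$, depending only on $d$ and $\eta$, with the following property. If $\mu_v\le\mu_0$ for all $v\in L$, then $Z(Y)\ge2^{-|Y|}$ for all $Y\subseteq L$, equation (7) holds, and $|\varphi_S|\le\eta^{|S|}$ for all connected $S\subseteq L$.*

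**Lemma 5.5.** *Let $g\colon\{0,1\}^m\to\{0,1\}$ be given by a Boolean circuit with $O(m)$ gates of fan-in two. Let $f_1,f_2,\dots$ be $O(m)$ complex-valued functions, each depending on a bounded number of variables and given by a table of dyadic numbers with $m^{O(1)}$ bits. Then $\sum_y g(y)\prod_jf_j(y)$ can be computed exactly in time $m^{O(1)}$ with queries to #3-SAT for formulas with $O(m)$ variables and clauses.*

**Theorem 5.6.** *Fix $d$ and $c$. Under the assumptions (4), computing a number $\tilde q$ with*

$$|\tilde q-q|\le2^{-c\ell}\Pr[X_F=1]+2^{-c\ell^2}$$

*is $\ell$-reducible.*

*Proof.* Fix $\delta\in(0,1)$. In this proof, the constant in $2^{O(\delta\ell)}$ depends only on $d$. Let

$$a=\frac1{2D^3},\qquad \Gamma=e^{(2^Dc+3)\ell},\qquad \xi=\Big(\frac{2\eta}a\Big)^{\delta\ell},$$

where $\eta\in(0,a/2]$ is so small that $\xi\,\Gamma\le2^{-(c+4)\ell}$. This condition does not depend on $\ell$. Take $\mu_0$ from Lemma 5.4. Finally, use (5) to choose a constant $r\ge1$ with $|H|2^{-r}\le\delta\ell$.

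*Number of patterns.* We have $|J|\le|H|D^{r+1}$. For $s>r$, there are thus at most $|H|D^{3s}$ long sets of size $s$, and

$$\sum_{S\text{ long}}a^{|S|}\le|H|2^{-r}\le\delta\ell.\tag{11}$$

A pattern is determined by two families of long sets, the components of $B$ and the family $\mathcal S$. Summing over all pairs of families of long sets, with $\sigma$ denoting their total size, we get

$$\sum a^{\sigma}=\prod_{S\text{ long}}(1+a^{|S|})^2\le e^{2\delta\ell}.\tag{12}$$

Hence, at most $a^{-\delta\ell}e^{2\delta\ell}=2^{O(\delta\ell)}$ pairs have $\sigma\le\delta\ell$. We list them by adding one long set at a time and discard those that are not patterns. This takes time $2^{O(\delta\ell)}\ell^{O(1)}$.

*Size of the terms.* Consider a pattern of size $\sigma$ and a set $A\in\mathcal A_B$. The left-hand side of (8) is at most $1$. As $|\varphi_S|\le a^{|S|}$, it follows from (11) that $Z(L_B)\Phi_B(A)\le e^{\delta\ell}$. The sets $F$, $A$ and $B$ are disjoint, and no two of them are adjacent. By (1) and Lemma 5.3(b),

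$$\Pr[\mathcal E,X_{A\cup B}=1]\le\Pr[X_F=1]\,\Pr[X_A=1]\,\eta^{|B|}.$$

Moreover, $|e^{-\varphi_S}-1|\le2|\varphi_S|\le(2\eta)^{|S|}$. Summing over $A$ with Lemma 5.3(c), the term of the pattern in (9) has absolute value at most

$$\Pr[X_F=1]\;e^{2^Dc\ell+\delta\ell}\,(2\eta)^\sigma.$$

By (12), the absolute values of all terms sum to at most $\Gamma\Pr[X_F=1]$. Those of the terms with $\sigma>\delta\ell$ sum to at most $\xi\,\Gamma\Pr[X_F=1]$.

*Step 3.* The omitted part of (7) has absolute value at most

$$n\sum_{s>\delta\ell}(D^2\eta)^s\le2n\xi\le1.$$

We thus obtain $Z(L_B)$ with relative error at most $4n\xi$, in time $n2^{O(\delta\ell)}\ell^{O(1)}$. Together with the omitted patterns, this causes an error of at most

$$(1+4n)\,\xi\,\Gamma\Pr[X_F=1]\le2^{-c\ell}\Pr[X_F=1].$$

*Step 4.* We bring (10) into the form of Lemma 5.5. We encode $A$ by one variable for each qubit of $J\cap L$. The light cone of $J\cup B$ contains $O(\ell)$ gates and wire segments, and we introduce a ket variable and a bra variable for each segment. Then $\Pr[\mathcal E,X_{A\cup B}=1]$ is a sum of products of gate entries and their conjugates. It ranges over the assignments in which all inputs are $0$, the ket and bra outputs agree, and the outputs satisfy $\mathcal E$ and $X_{A\cup B}=1$. These conditions take $O(\ell)$ Boolean gates.

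The condition $A\in\mathcal A_B$ states, for every $v\in A$, that $v\notin N[B]$ and that the component of $v$ has at most $r$ elements and meets $N[H]$. For each $v$, this depends only on the qubits within distance $r$ of $v$. Requiring $N[A]$ to meet $S$ is a disjunction of at most $D|S|$ variables, and the sizes of the sets in $\mathcal S$ sum to at most $\delta\ell$. These conditions therefore take $O(\ell)$ gates as well. Finally, there are $O(\ell)$ short sets, so $(-1)^{|A|}\Phi_B(A)$ is a product of $O(\ell)$ factors of bounded arity. After padding, Lemma 5.5 applies with $m=\Theta(\ell)$.

*Rounding.* Written out, the truncated sum consists of $2^{O(\ell)}$ products of $O(\ell)$ bounded factors. Computing each factor to $O(\ell^2)$ bits thus changes it by at most $2^{-c\ell^2}$. The logarithms defining $\varphi_S$ can be computed to this precision because $Z(Y)\ge2^{-|Y|}$.

In total, we use time $n2^{O(\delta\ell)}\ell^{O(1)}$ and $2^{O(\delta\ell)}\ell^{O(1)}$ queries. Since $\delta$ is arbitrary, the claim follows. $\square$

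**Theorem 5.7.** *Fix $d$ and $c_0\ge1$. Let $\ell\ge\max\{1,\log_2n\}$, $\mu(Q)\le c_0\ell$ and $\Pr[X_{Q_0}=0]\ge2^{-\ell}$. Sampling $X_Q$ conditioned on $X_{Q_0}=0$ within total variation distance $2^{-\ell}$ is $\ell$-reducible.*

*Proof.* First consider Algorithm 2 with exact values. From the state $(F,j)$, it chooses $j'$ with probability

$$\frac{q(F,j'-1)-q(F,j')}{q(F,j)}=\frac{q(F\cup\{j'\},j')}{q(F,j)}.$$

With $\max\emptyset=0$, it thus visits $F$ with probability $q(F,\max F)/q(\emptyset,0)$ and returns $F$ with probability $q(F,n')/q(\emptyset,0)$. This is the required distribution.

Let $\Gamma_0=\exp(2^Dc_0\ell)$ and $k=\lceil\log_2\Gamma_0\rceil+2\ell+1=O(\ell)$. We abort as soon as $|F|>k$. By Lemma 5.3(c) and Markov's inequality, the exact process aborts with probability at most $2^\ell\,\Gamma_0\,2^{-k}\le2^{-\ell-1}$.

Now use the approximations of Theorem 5.6 for an integer constant $c$ with $c\ge c_0$ and $c\ell\ge k$, and truncate $\alpha$ to $c\ell^2$ bits. Let $e(F)$ be the error bound of that theorem. We run both processes with the same random numbers. A comparison in the state $(F,j)$ can have different results only if

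$$|q(F,j')-\alpha\,q(F,j)|\le3e(F)$$

for some $j'$. This has probability at most $6n\,e(F)/q(F,j)$. Weighting by the probability of visiting $F$, the two processes differ with probability at most

$$6n2^\ell\sum_{|F|\le k}e(F)\le6\cdot4^\ell\Big(2^{-c\ell}\,\Gamma_0+(n+1)^k\,2^{-c\ell^2}\Big).$$

As $(n+1)^k=2^{O(\ell^2)}$, this is at most $2^{-\ell-1}$ for a sufficiently large constant $c$. The algorithm evaluates $O(\ell^2)$ probabilities. $\square$

We can now state our main result.

**Theorem 5.8.** *Fix $d$ and $\delta>0$. Let $P$ be the output distribution of a circuit of depth $d$ on $n$ qubits, and let $\theta,\varepsilon\in(0,1/2]$.*

*(a) For any given $x$, the probability $P(x)$ can be computed within additive error $\varepsilon$, with success probability at least $1-\varepsilon$, in time $O(n\,(n/\varepsilon)^\delta)$.*

*(b) If $P(x^*)\ge\theta$ for some unknown $x^*$, then $P$ can be sampled within total variation distance $\varepsilon$ in time $O(n\,(n/\theta\varepsilon)^\delta)$. The same holds for $P$ conditioned on given values of some output bits, provided that $x^*$ has these values.*

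*Without Proposition 5.2, both statements hold with runtimes polynomial in $n$, $1/\varepsilon$ and, for (b), $1/\theta$.*

*Proof.* (a) Relabel such that $x=0$, and compute $\mu(Q)$ within error $1$. If the result exceeds $D\ln(1/\varepsilon)+1$, then $P(x)\le\varepsilon$ by Lemma 5.3(a), and we return $0$. Otherwise, apply Theorem 5.6 with $F=\emptyset$, $U=Q$, $c=D+2$ and $\ell=\lceil\log_2(n/\varepsilon)\rceil+1$.

(b) Let $Q_0$ be the set of conditioned bits. Relabel such that their given values are $0$ and such that $\mu_v\le2/3$ for all other $v\in Q$. If $x^*_v=0$, then $\mu_v=\Pr[X_v\ne x^*_v]$. If $x^*_v=1$, then $v\notin Q_0$, and $\mu_v\le2(1-\mu_v)=2\Pr[X_v\ne x^*_v]$. Lemma 5.3(a) now gives

$$\mu(Q)\le2D\ln(1/\theta).\tag{13}$$

As $\Pr[X_{Q_0}=0]\ge\theta$, Theorem 5.7 applies with $c_0=2D+2$ and $\ell=\lceil\log_2(n/\theta\varepsilon)\rceil+1$.

In both cases, the runtimes follow from the discussion after Proposition 5.2. $\square$

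**Corollary 5.9.** *Fix $d$, $\delta>0$ and $\gamma>0$, and let $W$ be a circuit of depth $d$.*

*(a) If $\max_xP(x)\ge\theta$, a string $x$ with $P(x)\ge\theta^{1+\gamma}/2$ can be found with probability at least $3/4$ in time $O(n\,(n/\theta)^\delta)$.*

*(b) For single-qubit operators $O_v$ of norm at most $1$, given like gates, the number $|\langle\mathbf 0|W^\dagger(\bigotimes_vO_v)W|\mathbf 0\rangle|$ can be estimated within additive error $\varepsilon$, with success probability at least $1-\varepsilon$, in time $O(n\,(n/\varepsilon)^\delta)$.*

*Proof.* (a) Fix an integer $k\ge1+\max\{3,1/\gamma\}$. Take $k$ copies of the circuit and add each output bit of the first copy, modulo $2$, to the corresponding bit of every other copy. The new circuit has depth $d+k-1$ and outputs $(x,0,\dots,0)$ with probability $P(x)^k$. Apply Theorem 5.8(b) with peak $\theta^k$, exponent $\delta/k$ and $\varepsilon=1/8$, conditioning on the zeros. The target distribution is proportional to $P^k$. It gives the strings with $P(x)<\tau=\theta^{1+\gamma}/2$ total probability at most $\tau^{k-1}/\theta^k\le1/8$.

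(b) Embed each $O_v$ as the upper left block of a two-qubit unitary on $v$ and a new ancilla, and place these gates between $W$ and $W^\dagger$. The probability of the all-zero outcome is the square of the required number. Estimate it within $\varepsilon^2$ by Theorem 5.8(a), with exponent $\delta/2$, and take the square root. $\square$

In particular, if one outcome has probability $\theta$ and all others have probability below $\theta^{1+\gamma}/2$, we find it in time $O(n\,(n/\theta)^\delta)$. The circuit itself needs $1/\theta$ shots in expectation to produce it once.

The use of Proposition 5.2 in Theorem 5.8(a) cannot be avoided.

**Proposition 5.10.** *The statement of Theorem 5.8(a), for all $d$ and $\delta$, implies the bounded-error version of Proposition 5.2.*

*Proof.* Consider a 3-CNF formula with $m$ clauses and no unused variables. Replace each occurrence of a variable by a separate copy and require consecutive copies to be equal. This preserves the number $s$ of solutions and gives $m'\le3m$ variables, each in at most three constraints. Apply Hadamard gates to $m'$ qubits and compute each constraint into an ancilla. This takes $O(m)$ qubits and a depth bounded by an absolute constant. All ancillas are $1$ with probability $s/2^{m'}$. An estimate within $2^{-m'}/3$ determines $s$ and takes time $2^{3\delta m}m^{O(1)}$. $\square$

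**Consequences for SQAOA.** A run of SQAOA executes a sequence of circuits (2), each chosen on the basis of earlier shots. The following statement allows arbitrary angles and therefore also covers the training loop.

**Theorem 5.11.** *Fix $p$, $\Delta$ and $\delta>0$. Consider a run of SQAOA of ansatz depth $p$ on a graph with $n$ nodes and maximum degree $\Delta$, with at most $R$ shots in total. The runtimes below exclude the classical steps of SQAOA itself.*

*(a) If the output distribution of every circuit has a $t$-nucleus with at most $K$ elements, the run can be simulated within total variation distance $\varepsilon$ in time $O(Rn\,(RnK/t\varepsilon)^\delta)$.*

*(b) Without any assumption on the nuclei, there is a simulation with runtime $O(Rn\,(Rn/\varepsilon)^\delta)$ that can be coupled to the run such that, with probability at least $1-2\varepsilon$, it reproduces either the entire run or the run up to a circuit whose shots are pairwise distinct.*

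*Proof.* Fix a threshold $\theta$. For each circuit, relabel such that $\mu_v\le2/3$ for all $v$ and compute $\mu(Q)$ within error $1$. If the result exceeds $2D\ln(1/\theta)+1$, stop. By the derivation of (13), all outcomes then have probability less than $\theta$. Otherwise, Theorem 5.7 applies with $Q_0=\emptyset$, and we generate each shot within distance $\varepsilon/R$ in time $O(n\,(Rn/\theta\varepsilon)^\delta)$. Coupling the shots one by one, the simulation agrees with the run until it stops, with probability at least $1-\varepsilon$.

For (a), choose $\theta=t/(2K)$. Then the simulation never stops early. For (b), choose $\theta=\varepsilon/R^2$. At a circuit where the simulation stops, two of the at most $R$ shots coincide with probability at most $\binom R2\theta\le\varepsilon$. $\square$

For polynomially bounded $R$, $K$, $1/t$ and $1/\varepsilon$, a simulated shot thus costs $O(n^{1+\delta})$ for every $\delta>0$. A circuit on $n$ nodes already contains $\Omega(n)$ gates.

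## 6. Conclusion

We show that sampling a peaked constant-depth circuit reduces to few counting problems of logarithmic size. This gives a polynomial-time simulation for arbitrary connectivity and, with subexponential counting, an almost linear one. For SQAOA at fixed ansatz depth on graphs of bounded degree, the small nuclei that limit its branching also rule out a polynomial advantage in the number of operations. The results are asymptotic, and their constants grow rapidly with $d$ and $1/\delta$.

Two questions remain open. The first concerns graphs of unbounded degree, such as the complete and Erdős-Rényi graphs in the experiments of Naumann et al. (2025). Their light cones are not bounded, and our theorems do not cover them. The second concerns Corollary 5.9(b), which determines the absolute value of an expectation but not its sign or phase.

## A. Additional Proofs

*Proof of Lemma 5.3.* Partition $S$ into $D$ color classes $S_1,\dots,S_D$ of the dependency graph. By (1), the bits within a class are mutually independent.

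(a) Some class $S_i$ carries at least a $1/D$ fraction of $\sum_{v\in S}\Pr[X_v\ne x_v]$. The claim follows from $\Pr[X_S=x]\le\prod_{v\in S_i}(1-\Pr[X_v\ne x_v])$ and $1-y\le e^{-y}$.

(b) Some class $S_i$ has at least $|S|/D$ elements, and $\Pr[X_S=1]\le\prod_{v\in S_i}\mu_v$.

(c) The equality follows by expanding $\prod_{v\in S}(1+X_v)$. By Hölder's inequality,

$$\mathbb E\prod_{i=1}^D2^{\sum_{v\in S_i}X_v}\le\prod_{i=1}^D\Big(\mathbb E\,2^{D\sum_{v\in S_i}X_v}\Big)^{1/D}=\prod_{v\in S}\big(1+(2^D-1)\mu_v\big)^{1/D}\le e^{2^D\mu(S)}.\qquad\square$$

*Proof of Lemma 5.4.* Let $\rho=4/\eta$ and define $\mu_0$ by $D^22^D\rho\,\mu_0^{1/D}=1/3$. Then $\mu_0\le\eta^D$. For $Y\subseteq L$, let

$$Z_Y(z)=\sum_{T\subseteq Y}(-z)^{|T|}\Pr[X_T=1].$$

We have $Z_Y(0)=1$ and, by inclusion-exclusion, $Z_Y(1)=Z(Y)$.

We show by induction on $|Y|$ that, for all complex $|z|\le\rho$ and all $v\in Y$,

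$$Z_Y(z)\ne0\qquad\text{and}\qquad\Big|\frac{Z_Y(z)}{Z_{Y\setminus\{v\}}(z)}-1\Big|\le\frac12.\tag{14}$$

For $Y=\emptyset$, we have $Z_Y=1$. Otherwise, sorting the sets $T$ that contain $v$ by the component $S$ of $v$ and using (1) gives

$$Z_Y(z)-Z_{Y\setminus\{v\}}(z)=\sum_{\substack{S\subseteq Y\text{ connected}\\ v\in S}}(-z)^{|S|}\Pr[X_S=1]\,Z_{Y\setminus N[S]}(z).$$

The set $Y\setminus N[S]$ arises from $Y\setminus\{v\}$ by deleting at most $D|S|$ elements. By induction, each deletion increases the absolute value of the polynomial by a factor of at most $2$. With Lemma 5.3(b), the expression in (14) is thus at most

$$\sum_{s\ge1}D^{2s}\rho^s\mu_0^{s/D}2^{Ds}=\sum_{s\ge1}3^{-s}=\frac12.$$

This also implies $Z_Y(z)\ne0$ and completes the induction.

It follows that $Z(Y)\ge2^{-|Y|}$. Moreover, $Z_Y$ has an analytic logarithm on the disc with $\log Z_Y(0)=0$ and $|\log Z_Y(z)|\le|Y|\ln2$. Define

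$$\varphi_S(z)=\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}\log Z_Y(z).$$

As $Z_Y$ is real and non-zero on $[0,1]$, we have $\varphi_S(1)=\varphi_S$. Möbius inversion gives $\log Z_Y=\sum_{S\subseteq Y}\varphi_S(z)$, where $\varphi_\emptyset=0$. If $S$ splits into non-empty, non-adjacent parts $S_1$ and $S_2$, then (1) gives $\log Z_Y=\log Z_{Y\cap S_1}+\log Z_{Y\cap S_2}$ for all $Y\subseteq S$, and the alternating sum vanishes. This proves (7).

Next, replace $z^{|T|}$ by $\prod_{v\in T}z_v$ and consider formal power series. The series $\log Z_Y$ arises from $\log Z_S$ by setting $z_v=0$ for $v\notin Y$. The alternating sum therefore retains only monomials that contain every $z_v$ with $v\in S$. Hence, $\varphi_S(z)$ vanishes at $0$ to order at least $|S|$. Since $|\varphi_S(z)|\le2^{|S|}|S|\le4^{|S|}$ for $|z|\le\rho$, the maximum principle applied to $\varphi_S(z)/z^{|S|}$ gives $|\varphi_S|\le(4/\rho)^{|S|}=\eta^{|S|}$. $\square$

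*Proof of Lemma 5.5.* After scaling, all table entries are Gaussian integers. Write $f_j=\sum_{e=0}^3i^ef_{j,e}$ with non-negative integer tables $f_{j,e}$, and introduce two variables for each $j$ that encode $e$. The sum of these exponents modulo $4$ is computed by $O(m)$ gates. Fixing its value reduces the task to four sums of the same form with non-negative integer tables.

Such a sum has $m^{O(1)}$ bits. By the Chinese remainder theorem and Chebyshev's estimate, it is determined by its residues modulo the primes up to $m^{O(1)}$. Fix such a prime $\pi$ and find a generator $\omega$ of its multiplicative group.

For each entry of each table, let $z_h$ indicate whether the assignment selects this entry. There are $O(m)$ indicators, each computed by $O(1)$ gates. We exclude assignments that select an entry divisible by $\pi$. For the other entries, we compute discrete logarithms $0\le a_h<\pi$ by exhaustive search. A remaining assignment contributes $\omega^{\sum_ha_hz_h}$ modulo $\pi$. It thus suffices to count, for each of the $m^{O(1)}$ possible values $s$, the remaining assignments with $g=1$ and $\sum_ha_hz_h=s$.

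This equation can be tested with $O(m)$ gates. To see this, write each $a_h$ in base $\lceil\sqrt m\rceil+1$, using a bounded number of digits. For each digit position and each digit value, count the indices $h$ that have this digit and satisfy $z_h=1$. Counting the ones among $k$ bits takes $O(k)$ gates, so each position takes $O(m)$ gates. The sum $\sum_ha_hz_h$ is a fixed linear combination of these $O(\sqrt m)$ counts with coefficients of $O(\log m)$ bits, which takes $O(\sqrt m\log^2m)$ further gates.

Finally, introducing one variable per gate turns the resulting circuit into a 3-CNF formula with $O(m)$ variables and clauses and the same number of satisfying assignments. $\square$
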